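# Gaussian Comparison with the True Covariance: The Plug-in Scale of Stein Discrepancies in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

At the target, the error of the plug-in estimator of the kernel Stein discrepancy is determined by the covariance of the Stein feature. We show that, for sub-Gaussian features, the covariance determines this error in every norm once the sample size is polylogarithmic in the dimension. The underlying result is a central limit theorem in convex order. A normalized sum of $n$ independent copies of an isotropic $K$-sub-Gaussian vector in $\mathbb R^D$ lies between $(1-\varepsilon)G$ and $(1+\varepsilon)G$, up to a polynomially small error, where $G$ is standard Gaussian and $\varepsilon=K\operatorname{polylog}(nD)/\sqrt n$. This rate is optimal up to the power of the logarithm. The sub-Gaussian comparison theorem of Talagrand and van Handel gives only an upper bound, with $CK$ in place of $1+\varepsilon$. We also prove a dimension-free version, which applies to Langevin–Stein features of any target with a Lipschitz score.

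## 1 Introduction

A Stein discrepancy measures the distance from a sample to a target $P_0$ by maximizing an empirical average over functions that have mean zero under $P_0$ (Gorham and Mackey, 2015). When the maximum is over the unit ball of a reproducing kernel Hilbert space, one obtains the kernel Stein discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016). Other choices lead to non-Hilbertian norms, as in the random feature discrepancies of Huggins and Mackey (2018).

For KSD the estimation error is well understood. Cribeiro-Ramallo et al. (2025, 2026) proved that the rate $n^{-1/2}$ is minimax. Gogolashvili (2026) found the constants at a fixed target in terms of the covariance operator $C_\star$ of the Stein feature. The plug-in estimator has risk of order $\sqrt{\operatorname{tr}(C_\star)/n}$, and the minimax risk has order $\sqrt{\|C_\star\|_{\mathrm{HS}}/n}$. His analysis of the plug-in expands a squared Hilbert norm, so the covariance appears automatically.

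This leads to the question studied here. Does the covariance still determine the plug-in risk in an arbitrary norm? As $n\to\infty$ with everything else fixed, the central limit theorem says that it does. The difficulty is the regime in which $n$ is much smaller than the effective dimension of the features.

Known high-dimensional central limit theorems restrict either the norm or the dimension. Chernozhukov et al. (2017) treat polytopes with at most $\exp(n^c)$ facets, whereas a general unit ball in $\mathbb R^D$ needs $\exp(cD)$ facets. Brailovskaya and van Handel (2024) treat the spectral norm. Bentkus (2003) covers all convex sets when $n$ exceeds a power of $D$. Wasserstein bounds have order about $D/\sqrt n$ for vectors of length $\sqrt D$ (Eldan et al., 2020), and $\sqrt{D/n}$ under a Poincaré inequality (Courtade et al., 2019). For a general norm, they too need $n$ polynomial in $D$.

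The closest earlier result is the sub-Gaussian comparison theorem. Talagrand (1987) proved that a $K$-sub-Gaussian vector $X$ satisfies $\mathbb E\|X\|\le CK\,\mathbb E\|G\|$ for every norm, and van Handel (2025) extended this to all convex functions. That extension was used to settle Talagrand's convexity conjecture (Hua et al., 2026). It now has a short proof (Song and Talagrand, 2026), and its best constant is known in dimension one (Zhang, 2026). These results see the sub-Gaussian parameter and not the covariance. They do not improve under averaging, and they give no lower bound.

**Contributions.** We prove a two-sided comparison with the Gaussian vector that has the true covariance. It holds for all convex Lipschitz functions at once, with relative error $K\operatorname{polylog}(nD)/\sqrt n$. No independence of coordinates, log-concavity or Poincaré inequality is assumed. To our knowledge, even the lower bound $\mathbb E\|n^{-1/2}\sum_i X_i\|\ge c\,\mathbb E\|G\|$ for all norms is new at polylogarithmic sample sizes.

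Two statistical consequences follow. The empirical mean is minimax in every norm, with leading constant one. The plug-in risk of a general Stein discrepancy is a Gaussian width determined by $C_\star$, up to an explicit remainder.

The proof has two main steps. First, we split a sub-Gaussian vector into logarithmically many pieces, each of which satisfies a Poincaré inequality after conditioning and smoothing. This step is inspired by the entropy decompositions of Austin (2018) and Eldan (2020). Second, we bound the higher cumulants of a piece by its covariance, and the higher derivatives of a smoothed convex function by its Hessian. Both bounds come from one tensor inequality.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\preceq$ for the semidefinite order. The vectors $G$ and $G_\Sigma$ have laws $N(0,I)$ and $N(0,\Sigma)$, and are independent of the terms to which they are added. The letters $c,C$ denote positive absolute constants that may change from line to line.

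**Organization.** Section 2 defines the discrepancies and the approximate convex order. Section 3 states the comparison theorems, shows that their rate is optimal, and derives the statistical consequences. Appendices A and B develop the tools. Theorems 1 and 2 are proved in Appendices C and D.

## 2 Setup

Let $P_0$ have a positive $C^2$ density $p_0$ on $\mathbb R^d$, with score $s_0=\nabla\log p_0$. Let $k$ be a $C^{1,1}$ kernel and put $\mathcal H=\mathcal H_k^d$. The Stein feature and its covariance are
$$
\xi(x)=s_0(x)k(x,\cdot)+\nabla_xk(x,\cdot),\qquad C_\star=\mathbb E_{P_0}[\xi\otimes\xi].
$$
We assume Stein's identity, $\mathbb E_{P_0}\xi=0$. A bounded symmetric set $\mathcal G\subset\mathcal H$ defines a discrepancy and its plug-in estimator,
$$
\mathcal S(P)=\sup_{g\in\mathcal G}\langle g,\mathbb E_P\xi\rangle,\qquad
\widehat{\mathcal S}=\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\langle g,\xi(X_i)\rangle .
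$$
Since $\mathcal S(P_0)=0$, the risk at the target is $\mathbb E_{P_0}\widehat{\mathcal S}$. Its Gaussian counterpart is $w_\star/\sqrt n$, where
$$
w_\star=\mathbb E\sup_{g\in\mathcal G}\langle g,G_{C_\star}\rangle .
$$
For the unit ball, $\mathcal S$ is the KSD and $w_\star$ has order $\sqrt{\operatorname{tr}C_\star}$.

A random vector $\theta$ has *variance proxy* $\nu$ if $\mathbb Ee^{\langle u,\theta\rangle}\le e^{\nu|u|^2/2}$ for all $u$. Such a vector is centered and its covariance is at most $\nu I$. We call it $K$-sub-Gaussian when $\nu=K^2$.

For integrable random vectors in $\mathbb R^D$, write $X\prec_\delta Y$ if
$$
\mathbb E\varphi(X)\le\mathbb E\varphi(Y)+\delta\quad\text{for every convex 1-Lipschitz }\varphi .
$$
The following rules are immediate, and we often use them without comment.

1. Errors add along chains. The relation survives mixing and the addition of an independent vector to both sides. A linear map multiplies $\delta$ by at most its norm.
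2. If $Y$ is centered and independent of $X$, then $X\prec_0X+Y$. In particular $G_\Sigma\prec_0G_{\Sigma'}$ when $\Sigma\preceq\Sigma'$.
3. If $X_i\prec_{\delta_i}Y$ and $\lambda$ is a probability vector, then $\sum\lambda_iX_i\prec_{\sum\lambda_i\delta_i}Y$, whatever the joint law of the $X_i$.
4. If $\mathbb E|X-Y|\le\delta$, then $X\prec_\delta Y$.

## 3 Main Results

Throughout, $S_n=\theta_1+\dots+\theta_n$ is a sum of independent copies of a vector $\theta\in\mathbb R^D$ with covariance $\Sigma$, and $0<\delta\le1/2$.

### 3.1 Comparison bounds

The first result has the form of Bernstein's inequality. The covariance is multiplied by $n$, while the variance proxy enters only once.

**Theorem 1 (Domination by the covariance).** *Let $\theta$ have variance proxy $1$. Put $r=\max(1,\operatorname{tr}\Sigma)$ and $L=\log^C(2nr/\delta)$. Then*
$$
S_n\prec_\delta G_{L(n\Sigma+I)} .
$$

The sub-Gaussian comparison theorem gives the covariance $CnI$ on the right, however small $\Sigma$ is. The next result gives leading constant one and a matching lower bound.

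**Theorem 2 (Central limit theorem in convex order).** *Let $\theta$ have covariance $I$ and variance proxy $K^2$. Suppose that*
$$
\varepsilon:=\frac{K\log^C(2nD/\delta)}{\sqrt n}\le\frac12 .
$$
*Then*
$$
(1-\varepsilon)G\;\prec_\delta\;\frac{S_n}{\sqrt n}\;\prec_\delta\;(1+\varepsilon)G .
$$

Some additive error is unavoidable, because a bounded vector cannot dominate a Gaussian vector exactly. Together, the two theorems give a version that allows a degenerate covariance and does not involve $D$.

**Corollary 3 (Dimension-free comparison).** *In the setting of Theorem 1, let $0<\varepsilon\le1/2$ and $M=\varepsilon^{-2}\log^C(2nr/\delta)$. Then*
$$
S_n\prec_\delta(1+\varepsilon)G_{n\Sigma}+G_{MI},\qquad
(1-\varepsilon)G_{n\Sigma}\prec_\delta S_n+G_{MI}.
$$

*Proof.* We apply both theorems with error $\delta/(Cn)$ and omit the subscripts. Let $L$ bound their logarithmic factors, with Theorem 2 used in dimension at most $nr$. We may assume $M\ge CL^3/\varepsilon^2$. If $\varepsilon\le2L/\sqrt n$, then $M\ge2Ln$, and both claims follow from Theorem 1 and $\Sigma\preceq I$.

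Otherwise put $M_0=4L^2/\varepsilon^2\le n$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $1/n$. Its rank is at most $nr$. On its range, $\Pi\theta+\sqrt{M_0/n}\,\Pi G$ has proxy $2$ and covariance at least $(M_0/n)I$. After whitening, Theorem 2 applies with $K^2=2n/M_0$. With $\Gamma=n\Pi\Sigma+M_0\Pi$, it gives
$$
(1-\varepsilon)G_\Gamma\prec\Pi S_n+G_{M_0\Pi}\prec(1+\varepsilon)G_\Gamma .
$$
By Theorem 1, the rest $R=S_n-\Pi S_n$ satisfies $\pm R\prec G_{2LI}$. Rule 3 now yields
$$
S_n=(1-\varepsilon)\frac{\Pi S_n}{1-\varepsilon}+\varepsilon\frac R\varepsilon\prec(1+4\varepsilon)G_{n\Sigma}+G_{MI}.
$$
Similarly, with $N=G_{(M_0+1)I}$,
$$
(1-\varepsilon)^2G_{n\Sigma}\prec(1-\varepsilon)\Pi S_n+N
=(1-\varepsilon)(S_n+N)+\varepsilon\Big(N-\frac{1-\varepsilon}{\varepsilon}R\Big)\prec S_n+G_{MI}.
$$
Replace $\varepsilon$ by $\varepsilon/4$. ∎

### 3.2 Lower bound

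The dependence on $K$ and $n$ in Theorem 2 cannot be improved, and a logarithm of the dimension is necessary.

**Proposition 4 (Optimality of the rate).** *Let $K^2\ge2$ and $n\ge C$. Let $D=m^2$, where $m$ is an integer with $n^2\le m\le e^{n/K^2}$. There are a vector $\theta$ as in Theorem 2 and a norm for which*
$$
\mathbb E\|S_n/\sqrt n\|\ge\Big(1+cK\sqrt{\frac{\log D}{n}}\Big)\mathbb E\|G\| .
$$

*Proof.* Split $\mathbb R^D$ into $m$ blocks of dimension $m$, and let $\|x\|=\max_b|x_b|/\sqrt m$. Gaussian concentration gives $\mathbb E\|G\|\le1+\sqrt{2\log m/m}$.

Put $q=K^{-2}$. Independently for each block, let $\theta_b$ be $N(0,K^2I)$ with probability $q$, and zero otherwise. Block $b$ of $S_n/\sqrt n$ is a standard Gaussian vector times $\sqrt{N_b/(nq)}$, where the $N_b$ are independent $\operatorname{Bin}(n,q)$ variables.

Let $a=\sqrt{\log m/(18nq)}$. The reverse Chernoff bound (Klein and Young, 2015) states that $\mathbb P(N_b\ge(1+a)nq)\ge e^{-9a^2nq}$ when $a,q\le1/2$ and $a^2nq\ge3$. Here the right side is $m^{-1/2}$. Therefore
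$$
\mathbb E\|S_n/\sqrt n\|\ge(1-e^{-\sqrt m})\sqrt{1+a}\,(1-1/m).
$$
Since $m\ge n^2$, the claim follows. ∎

### 3.3 Minimax optimality and the plug-in scale

For $K\ge1$, let $\mathcal P(\Sigma,K)$ consist of the laws of $\mu+\Sigma^{1/2}\theta$, where $\mu\in\mathbb R^D$ and $\theta$ has covariance $I$ and proxy $K^2$.

**Corollary 5 (Exact minimax constant in every norm).** *Fix any norm on $\mathbb R^D$ and put $w=\mathbb E\|G_\Sigma\|$. Suppose $\varepsilon=K\log^C(2nD)/\sqrt n\le1/2$ and $n\ge2$. Under every law in $\mathcal P(\Sigma,K)$, the empirical mean satisfies*
$$
(1-\varepsilon)\frac w{\sqrt n}\le\mathbb E\|\bar X_n-\mu\|\le(1+\varepsilon)\frac w{\sqrt n}.
$$
*The minimax risk over $\mathcal P(\Sigma,K)$ lies between $w/\sqrt n$ and $(1+\varepsilon)w/\sqrt n$.*

*Proof.* The function $x\mapsto\|\Sigma^{1/2}x\|$ is convex, with Lipschitz constant at most $\sqrt{\pi/2}\,w$. Apply Theorem 2 with $\delta=1/n$. The class contains the Gaussian location family, whose minimax risk is $w/\sqrt n$ (van der Vaart, 1998, Chapter 8). ∎

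Stein features are usually unbounded. However, they are sub-Gaussian under a one-sided smoothness condition, which holds whenever the score is Lipschitz. Let $w_0$ be the Gaussian width of $\mathcal G$ in $\mathcal H$. This is the supremum, over finite $\mathcal G'\subset\mathcal G$, of $\mathbb E\max_{g\in\mathcal G'}\langle g,G\rangle$, with $G$ standard on the span of $\mathcal G'$.

**Corollary 6 (Plug-in scale of a Stein discrepancy).** *Suppose $-\nabla^2\log p_0\preceq\beta I$, $k(x,x)\le1$ and $(\nabla_x\!\cdot\!\nabla_yk)(x,x)\le b$ for all $x$. Then, for every $\mathcal G$, every $n\ge2$ and every $0<\varepsilon\le1/2$,*
$$
\Big|\mathbb E_{P_0}\widehat{\mathcal S}-\frac{w_\star}{\sqrt n}\Big|
\le\varepsilon\frac{w_\star}{\sqrt n}+\frac{\log^C(2nd)}{\varepsilon}\cdot\frac{\sqrt{\beta+b}\;w_0}{n}.
$$

*Proof.* Integrating $p_0(x+u)\ge p_0(x)e^{\langle u,s_0(x)\rangle-\beta|u|^2/2}$ shows that $s_0(X)$ has proxy $\beta$. This observation is known; see Altschuler and Chewi (2024). For $g=(g_1,\dots,g_d)\in\mathcal H$,
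$$
|\langle g,\xi(x)\rangle|\le\Big\|\sum_js_{0,j}(x)g_j\Big\|_{\mathcal H_k}+\sqrt b\,\|g\|_{\mathcal H}.
$$
In an orthonormal basis of $\mathcal H_k$, the square of the first term is $\sum_l\langle a_l,s_0(x)\rangle^2$, where $\sum_l|a_l|^2=\|g\|_{\mathcal H}^2$. By the triangle inequality in $L^{q/2}$, that term has $L^q$ norm at most $C\sqrt{\beta q}\,\|g\|_{\mathcal H}$ for all $q\ge2$. Hence $\xi(X)$ has proxy $\nu=C(\beta+b)$. Also $\operatorname{tr}C_\star\le2(\beta d+b)$.

For a finite symmetric $\mathcal G'\subset\mathcal G$, apply Corollary 3 with $\delta=1/2$ to the projection of $\xi/\sqrt\nu$ on the span of $\mathcal G'$. Use the test function $\max_{g\in\mathcal G'}\langle g,\cdot\rangle$, which is subadditive and has Lipschitz constant at most $\sqrt{\pi/2}\,w_0$. Then let $\mathcal G'$ increase to a dense subset of $\mathcal G$. ∎

### 3.4 Dimension dependence at Gaussian and Gaussian-mixture targets

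Take $P_0=N(0,I_d)$ and $k(x,y)=e^{-\gamma|x-y|^2}$ with $\gamma=\alpha/d$. Then $\beta=1$ and $b=2\alpha$. The variance proxy is bounded uniformly in $d$, although $\|\xi(X)\|_{\mathcal H}^2$ is typically of order $d$. For every class $\mathcal G$, Corollary 6 gives
$$
\mathbb E_{P_0}\widehat{\mathcal S}=(1+o(1))\frac{w_\star}{\sqrt n}
\quad\text{as soon as}\quad n\gg(1+\alpha)\Big(\frac{w_0}{w_\star}\Big)^2\log^C(2nd).
$$
A bound based on the length of the feature would put a further factor $d$ in this condition.

The same statement holds for every target $\pi*N(0,I_d)$, because such a mixture always has $\beta=1$. It may have arbitrarily many well-separated modes. For the full unit ball of an infinite-dimensional $\mathcal H$ we have $w_0=\infty$, and one uses the Hilbert-space calculation of Gogolashvili (2026) instead.

## 4 Conclusion

An average of $K^2\operatorname{polylog}(D)$ independent copies of an isotropic $K$-sub-Gaussian vector has, to first order, the same expected size as its Gaussian limit in every norm. The trace scale of the KSD plug-in is the Hilbertian instance of this Gaussian-width formula.

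We have not optimized the power of the logarithm. Proposition 4 suggests that $K\sqrt{\log D/n}$ may be the right relative error for norms. Our minimax statement concerns the mean vector. The best risk for the scalar $\mathcal S(P)$ can be smaller, as it is for KSD, and we do not determine it for general $\mathcal G$.

## A Regular vectors

In the appendices, $\tau$ is a parameter larger than an absolute constant, and $J=\lceil20\log_2\tau\rceil$. The letter $L$ denotes a quantity $(\log\tau)^C$ that may increase from line to line. In particular $p^p\le L^p$ for $p\le J$.

We call the indices of a tensor its *legs*. For a set $U$ of legs, view $T$ as a matrix whose rows are indexed by the legs in $U$. We write $\|T\|_U$ for its operator norm and $\rho_U(T)=TT^\top$ for its Gram matrix.

By mollification, we may assume that test functions have bounded derivatives of all positive orders. If $f$ is vector-valued with $|f|\le1$, and $\Gamma\succeq MI$, the Hermite expansion gives
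$$
|\nabla^j_x\,\mathbb Ef(x+G_\Gamma)|^2\le j!\,M^{-j}. \tag{1}
$$

A vector $X$ has Poincaré constant at most $\alpha$ if $\operatorname{Var}f(X)\le\alpha\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$. We call $\theta$ **regular** if it is centered, takes finitely many values, satisfies $|\theta|^2\le4\tau$, and $\theta+G$ has Poincaré constant at most $2$.

Linear test functions show that a regular vector has covariance at most $I$. If $\|A\|_{\mathrm{op}}\le1$, then $A\theta$ is also regular. Indeed, $A\theta+G$ has the law of $A(\theta+G)+(I-AA^\top)^{1/2}G'$, which is a 1-Lipschitz image of $(\theta+G,G')$.

**Lemma 7 (Regular decomposition).** *Let $\theta$ take finitely many values, with $|\theta|^2\le\tau$ and proxy $1/4$. There is a finitely valued variable $Z$ such that $\theta-\mathbb E[\theta\mid Z]$ is regular conditionally on $Z$, and*
$$
\mathbb E\big|\mathbb E[\theta\mid Z]\big|^2\le\tfrac12\mathbb E|\theta|^2 .
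$$

*Proof.* Let $\pi$ be the law of $\theta$ and $\gamma$ the law of $G$. For a law $\mu$ on the support of $\pi$, put
$$
\Psi(\mu)=\mathrm{KL}(\mu*\gamma\,\|\,\pi*\gamma)-\tfrac12\mathrm{KL}(\mu\,\|\,\pi).
$$
Maximize $\sum_zw_z\Psi(\mu_z)$ over finite mixtures $\pi=\sum_zw_z\mu_z$. The maximum is attained, by compactness and Carathéodory's theorem. Let $Z$ be the mixture label.

In terms of mutual information, the maximum is $I(Z;\theta+G)-\frac12I(Z;\theta)$. It is nonnegative, since the trivial mixture has value zero. Thus
$$
I(Z;\theta)\le2I(\theta;\theta+G)\le\mathbb E|\theta|^2 .
$$
If $m_z$ is the mean of $\mu_z$, the entropy inequality gives $\langle u,m_z\rangle-|u|^2/8\le\mathrm{KL}(\mu_z\|\pi)$. Taking $u=4m_z$ and averaging over $z$ proves the stated bound.

Now work under a component $\mu_z$ with $w_z>0$, and put $X=\theta+G$. Let $h(\theta)$ have mean zero. Splitting $\mu_z$ equally into $(1\pm th)\mu_z$ cannot increase the objective. The second derivative at $t=0$ therefore gives
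$$
\mathbb E\big(\mathbb E[h\mid X]\big)^2\le\tfrac12\mathbb Eh^2 .
$$
The adjoint conditional expectation has the same norm, so $\operatorname{Var}\mathbb E[f(X)\mid\theta]\le\frac12\operatorname{Var}f(X)$. By the Gaussian Poincaré inequality,
$$
\operatorname{Var}f(X)\le2\,\mathbb E\operatorname{Var}(f(X)\mid\theta)\le2\,\mathbb E|\nabla f(X)|^2 .
$$
Centering does not change the Poincaré constant, and $|\theta-m_z|^2\le4\tau$. ∎

Suppose $X$ has Poincaré constant at most $4$. Its Appell polynomials are the symmetric tensors $Q_j(x)$ defined, for small $u$, by
$$
\frac{e^{\langle u,x\rangle}}{\mathbb Ee^{\langle u,X\rangle}}=\sum_{j\ge0}\frac{\langle u^{\otimes j},Q_j(x)\rangle}{j!}.
$$
For $X=G$ they are the Hermite tensors. If $T$ is symmetric and $f=\langle T,Q_j\rangle$, then
$$
\mathbb E\nabla^if(X)=0\ \ (0\le i<j),\qquad\nabla^jf=j!\,T,\qquad\mathbb Ef(X)^2\le4^j(j!)^2|T|^2. \tag{2}
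$$
The first two identities follow from the generating function. The third follows by applying the Poincaré inequality $j$ times.

Write $\kappa_p$ for the $p$th cumulant tensor of $\theta$. The next lemma is a cumulant expansion in the spirit of Barbour (1986), with a dimension-free remainder.

**Lemma 8 (Cumulant expansion).** *Let $\theta$ be regular, $0\preceq A\preceq I$ and $0\le t\le1$. Let $Y=tA\theta+G_\Gamma$ with $\Gamma\succeq(8J+1)I$. For every 1-Lipschitz $\varphi$,*
$$
\Big|\mathbb E\langle A\theta,\nabla\varphi(Y)\rangle-\sum_{p=2}^J\frac{t^{p-1}}{(p-1)!}\big\langle\kappa_p,A^{\otimes p}\,\mathbb E\nabla^p\varphi(Y)\big\rangle\Big|\le\tau^{-10}.
$$

*Proof.* Put $X=\theta+G$ and $V(x)=A\,\mathbb E\nabla\varphi(tAx+G_{\Gamma-t^2A^2})$. The first term equals $\mathbb E\langle\theta,V(X)\rangle$. Write
$$
V=\sum_{j<J}\frac{\langle\mathbb E\nabla^jV(X),Q_j\rangle}{j!}+R .
$$
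By (2), $\mathbb E\nabla^iR(X)=0$ for $i<J$, and $\nabla^JR=\nabla^JV$. The Poincaré inequality and (1) give $\mathbb E|R(X)|^2\le2^JJ!(8J)^{-J}\le4^{-J}$. So $R$ contributes at most $2\sqrt\tau\,2^{-J}\le\tau^{-10}$.

Finally, $\mathbb E[\theta e^{\langle u,X\rangle}]/\mathbb Ee^{\langle u,X\rangle}$ is the gradient of $\log\mathbb Ee^{\langle u,\theta\rangle}$. Hence $\mathbb E[\theta\otimes Q_j(X)]=\kappa_{j+1}$, which identifies the sum. ∎

The next lemma uses the matrix moment argument of Huang and Tropp (2021), iterated over derivatives as in Adamczak and Wolff (2015).

**Lemma 9 (Matrix polynomials).** *Let $X$ have Poincaré constant at most $4$. Let $T$ have some row legs, some column legs, and $j\le J$ further legs. Suppose $\|T\|_U\le v$ whenever $U$ contains all row legs and no column leg, and suppose $|T|\le\tau^{21}v$. Let $\Phi$ be the matrix obtained by contracting the further legs with $Q_j(X)$. Then $(\mathbb E\|\Phi\|_{\mathrm{op}}^2)^{1/2}\le L^{j+1}v$. Moreover, every random variable $0\le w\le\tau^{10}$ satisfies*
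$$
\mathbb E\big[w\|\Phi\|_{\mathrm{op}}\big]\le L^{j+1}v\,(\mathbb Ew+\tau^{-10}).
$$

*Proof.* Let $q$ be the least odd integer above $21\log_2\tau$. For a random matrix put $\|F\|_{2q}=(\mathbb E\operatorname{tr}(FF^\top)^q)^{1/2q}$.

First let $F$ be a symmetric matrix polynomial with $\mathbb EF(X)=0$. Put $\tilde F=F(X)-F(X')$, where $X'$ is an independent copy. By symmetry $\mathbb E\tilde F^q=0$. Diagonalizing $\tilde F$ and using convexity of $x^{2q-2}$ gives
$$
|\partial(\tilde F^q)|^2\le q^2\operatorname{tr}\big(\tilde F^{2q-2}(\partial\tilde F)^2\big)
$$
for every partial derivative $\partial$. Apply the Poincaré inequality for $(X,X')$ to each entry of $\tilde F^q$. The inequalities of Hölder and Jensen then give
$$
\|F\|_{2q}^2\le\|\tilde F\|_{2q}^2\le8q^2\Big(\mathbb E\operatorname{tr}\Big(\sum_i(\partial_iF)^2\Big)^q\Big)^{1/q}.
$$

For a centered rectangular $F$, use its symmetric dilation. We get $\|F\|_{2q}\le3q\max\|\nabla F\|_{2q}$, where the maximum is over placing the derivative leg among the rows or among the columns.

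By (2), we may apply this $j$ times to $\Phi$. The last derivative is $j!$ times the symmetrization of $T$ in its further legs. Each relevant matricization of $T$ has Schatten $2q$-norm at most $v^{1-1/q}|T|^{1/q}\le2v$. Thus $m:=\|\Phi\|_{2q}\le2(3q)^jj!\,v$, which gives the first claim. Splitting at $\|\Phi\|_{\mathrm{op}}=2m$ gives $\mathbb E[w\|\Phi\|_{\mathrm{op}}]\le2m\,\mathbb Ew+\tau^{10}m2^{1-2q}$, which gives the second. ∎

## B A tensor inequality

Lemma 9 needs bounds on many matricizations. We show that bounds on single legs suffice, provided the tensor is first split into pieces. The induction is modeled on pendant pairs for symmetric submodular functions (Queyranne, 1998). Inequality (3) below is a form of the operator weak monotonicity of Lin et al. (2023).

**Lemma 10 (Splitting).** *Let $T\in V_1\otimes\dots\otimes V_p$, where the $V_i$ are Euclidean spaces and $2\le p\le J$. Fix numbers $\delta_w\ge\tau^{-21}$ and one exceptional leg $u$. Suppose $|T|\le1$ and $\|T\|_{\{w\}}\le\delta_w$ for all $w\ne u$. Then $T=\sum_{a\ne b}T^{ab}$, with pieces in the same space that satisfy*
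$$
|T^{ab}|\le L^p,\qquad\|T^{ab}\|_U\le L^p\delta_a\quad\text{whenever }a\in U,\ b\notin U .
$$

*Proof.* We begin with an inequality. Let $i,u,w$ be distinct legs of a tensor $R$. Let $\Pi$ be an orthogonal projector on $V_i\otimes V_u$ whose partial trace satisfies $\operatorname{tr}_u\Pi\preceq I$. Then
$$
\|\Pi R\|_{\{u,w\}}\le\|R\|_{\{w\}}. \tag{3}
$$
To see this, view an orthonormal basis of the range of $\Pi$ as matrices $E_l:V_i\to V_u$. Then $\sum E_l^\top E_l=\operatorname{tr}_u\Pi\preceq I$. Contract $R$ with $E_l$, and view the result as a matrix $R_l$ with row leg $w$. Then $\sum R_lR_l^\top\preceq\rho_{\{w\}}(R)$. The matrix on the left of (3) is $\sum_l(I\otimes R_l)(E_l\otimes I)$. Its norm is at most $\|\sum R_lR_l^\top\|_{\mathrm{op}}^{1/2}\|\sum E_l^\top E_l\|_{\mathrm{op}}^{1/2}$, which proves (3).

We now induct on $p$. For $p=2$, take the single piece $T^{au}=T$ with $a\ne u$. For $p\ge3$, label the other legs $1,\dots,p-1$ and put $R_0=T$. For $i=1,\dots,p-2$, let $\Pi_i$ be the spectral projector of $\rho_{\{i,u\}}(R_{i-1})$ for eigenvalues above $\delta_i^2$. Set
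$$
T_i=\Pi_iR_{i-1},\qquad R_i=R_{i-1}-T_i,\qquad T_{p-1}=R_{p-2}.
$$
Then $T=\sum T_i$ and $|T_i|\le1$.

For $w\neq u$, the Gram matrices $\rho_{\{w\}}$ of $T_i$ and of $R_i$ are at most that of $R_{i-1}$. For $w\ne i$ this holds because $\Pi_i$ acts on other legs. For $w=i$ it holds because $\Pi_i$ commutes with $\rho_{\{i,u\}}(R_{i-1})$. So all single-leg bounds persist, and
$$
\operatorname{tr}_u\Pi_i\preceq\delta_i^{-2}\rho_{\{i\}}(R_{i-1})\preceq I .
$$
By (3), $\|T_i\|_{\{u,w\}}\le\delta_w$ for $i\le p-2$ and $w\ne i,u$. For $w\le p-2$ we also have $\|R_w\|_{\{u,w\}}\le\delta_w$ and $T_{p-1}=R_w-\sum_{w<i\le p-2}T_i$. Hence, for every $i$ and every $w\ne i,u$,
$$
\|T_i\|_{\{w\}}\le\delta_w,\qquad\|T_i\|_{\{u,w\}}\le p\,\delta_w .
$$

Contract leg $u$ of $T_i$ with a standard Gaussian vector to obtain $T_i(G)$. By Lemma 9 with $j=1$, the variable
$$
\Lambda_i=\max\Big(|T_i(G)|,\ \max_{w\ne i,u}\|T_i(G)\|_{\{w\}}/\delta_w\Big)
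$$
has $L^2$ norm at most $L$. Apply the induction hypothesis to $T_i(G)/\Lambda_i$, with exceptional leg $i$. This gives $T_i(G)=\sum B_i^{ab}$, where the pieces obey the inductive bounds multiplied by $\Lambda_i$. The construction is measurable.

Put $T^{ab}=\sum_i\mathbb E[G\otimes B_i^{ab}]$, with $G$ in leg $u$. These tensors sum to $T$. For any random tensor $B$, Cauchy–Schwarz shows that $\|\mathbb E[G\otimes B]\|_U$ and $\|\mathbb E[G\otimes B]\|_{U\cup\{u\}}$ are at most $(\mathbb E\|B\|_U^2)^{1/2}$. The same holds for the Euclidean norm. Each induction step therefore costs a factor at most $pL$. ∎

**Lemma 11 (Positivity controls higher orders).** *Let $X$ have Poincaré constant at most $4$. Let $W$ be a positive semidefinite random matrix on the same probability space, with $\operatorname{tr}W\le\tau^{10}$. Let $2\le p\le J$, and suppose that $F=\mathbb E[W\otimes Q_{p-2}(X)]$ is symmetric in all $p$ legs. Then*
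$$
|F|\le L^p\Big(\sqrt{\|\mathbb EW\|_{\mathrm{op}}\operatorname{tr}\mathbb EW}+\tau^{-10}\Big).
$$

*Proof.* Assume $F\neq0$ and put $T=F/|F|$. All its legs have the same Gram matrix $\rho$, of trace one. For $0\le i<J$, let $V_i$ be the spectral subspace of $\rho$ for the interval $(4^{-i-1},4^{-i}]$. Then $\dim V_i\le4^{i+1}$. Let $V_J$ be the remaining subspace.

Projecting each leg splits $T$ into $(J+1)^p$ blocks. In each block, a leg in $V_i$ has single-leg norm at most $2^{-i}$. Apply Lemma 10 to each block. It suffices to bound $\langle F,T^{ab}\rangle$ for one resulting piece.

Suppose its leg $a$ lies in $V_i$, and let $\Pi$ project onto $V_i$. By symmetry of $F$, we have $\langle F,T^{ab}\rangle=\mathbb E\langle W,\Phi\rangle$. Here $\Phi=\Pi\Phi$ is obtained by contracting all legs other than $a,b$ with $Q_{p-2}(X)$. Since $W$ is positive semidefinite,
$$
|\langle W,\Phi\rangle|\le\|\Phi\|_{\mathrm{op}}\sqrt{\operatorname{tr}(\Pi W)\operatorname{tr}W}.
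$$
Lemma 9 and Cauchy–Schwarz give
$$
|\langle F,T^{ab}\rangle|\le L^p2^{-i}\Big(\sqrt{\operatorname{tr}(\Pi\,\mathbb EW)\operatorname{tr}\mathbb EW}+\tau^{-10}\Big).
$$
For $i<J$, use $\operatorname{tr}(\Pi\,\mathbb EW)\le4^{i+1}\|\mathbb EW\|_{\mathrm{op}}$. For $i=J$, use $2^{-J}\operatorname{tr}\mathbb EW\le\tau^{-10}$. ∎

As a first application, let $\theta$ be regular with covariance $\Sigma$, and let $\theta'$ be an independent copy. Take $X=\theta+G+\theta'+G'$ and $W=\frac12(\theta-\theta')^{\otimes2}$. Then $X$ has Poincaré constant at most $4$, and $\mathbb EW=\Sigma$. Moreover,
$$
\frac{\mathbb E[We^{\langle u,X\rangle}]}{\mathbb Ee^{\langle u,X\rangle}}=\nabla^2\log\mathbb Ee^{\langle u,\theta\rangle}.
$$
Hence $F=\kappa_p$, and
$$
|\kappa_p|\le L^p\Big(\sqrt{\|\Sigma\|_{\mathrm{op}}\operatorname{tr}\Sigma}+\tau^{-10}\Big),\qquad2\le p\le J. \tag{4}
$$

## C Proof of Theorem 1

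The next lemma replaces one regular vector by a Gaussian vector. The isotropic noise is the same on both sides, so it can be reused for every summand.

**Lemma 12 (One-sided replacement).** *There is $L=(\log\tau)^C$ such that every regular $\theta$ with covariance $\Sigma$ satisfies*
$$
\theta+G_{LI}\prec_{L\tau^{-3}}G_{LI+L\Sigma}.
$$

*Proof.* The numbers $L_0$ and $M$ below are sufficiently large powers of $\log\tau$.

*Step 1: replacing part of the vector.* Suppose first that the dimension is at most $\tau^{10}$, that $\Sigma\preceq\sigma^2I$ with $\sigma\le1$, and that $s=\operatorname{tr}\Sigma>0$. Fix a convex 1-Lipschitz $\varphi$ and put $v=L_0\sigma^2$. We find $0\preceq A\preceq I$ such that
$$
\mathbb E|(I-A)\theta|^2\le s/2,\qquad
\mathbb E\varphi(A\theta+\sqrt M\,G)\le\mathbb E\varphi(\sqrt{M+v}\,G)+\tau^{-3}. \tag{5}
$$
For $0\preceq A\preceq I$, define
$$
Y_t=tA\theta+\sqrt{M+(1-t^2)v}\;G,\qquad H=\int_0^1t\,\mathbb E\nabla^2\varphi(Y_t)\,dt\succeq0,
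$$
and put $h=\operatorname{tr}H+\tau^{-10}$ and $\lambda=2\sigma^2h/s$. These quantities depend continuously on $A$. By Brouwer's theorem, we can choose $A$ with
$$
A=(I+H/\lambda)^{-1}.
$$
Then $(I-A)^2\preceq H/\lambda$, so $\mathbb E|(I-A)\theta|^2\le\sigma^2h/\lambda=s/2$. Also $\|AHA\|_{\mathrm{op}}\le\lambda$ and $\operatorname{tr}(AHA)\le\operatorname{tr}H$. By (1), $\operatorname{tr}H\le\tau^5$.

Differentiating in $t$ and using Lemma 8 gives
$$
\mathbb E\varphi(Y_1)-\mathbb E\varphi(Y_0)\le\sum_{p=2}^J|\kappa_p||F_p|-v\operatorname{tr}H+\tau^{-10},
\qquad F_p=\int_0^1t^{p-1}A^{\otimes p}\,\mathbb E\nabla^p\varphi(Y_t)\,dt. \tag{6}
$$
To bound $F_p$, split off an independent summand $\sqrt{M/2}\,AG'$ from the Gaussian part of $Y_t$. The remaining Gaussian part has covariance at least $(M/2)I$. Put
$$
W=\int_0^1t^{p-1}A\,\mathbb E[\nabla^2\varphi(Y_t)\mid G']\,A\,dt .
$$
Then $W\succeq0$ and $\mathbb EW\preceq AHA$, and (1) gives $\operatorname{tr}W\le\tau^5$. Gaussian integration by parts gives $\mathbb E[W\otimes Q_{p-2}(G')]=(M/2)^{p/2-1}F_p$, which is symmetric. By Lemma 11,
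$$
|F_p|\le L^p(M/2)^{1-p/2}\big(\min(\sqrt{\lambda h},\tau^5)+\tau^{-10}\big).
$$
By (4), $|\kappa_p|\le L^p(\sigma\sqrt s+\tau^{-10})$. Our choice of $\lambda$ gives $\sigma\sqrt s\cdot\sqrt{\lambda h}=\sqrt2\,\sigma^2h$.

For $M\ge8L^4$, these bounds on the terms in (6) decrease geometrically. Their sum is at most $4L^4(\sigma^2\operatorname{tr}H+\tau^{-4})$. Taking $L_0=4L^4$ proves (5).

*Step 2: iteration.* The remainder $(I-A)\theta$ is regular and has covariance at most $\sigma^2I$. Apply Step 1 to it with the same $\varphi$, and continue for $J$ steps, stopping early if the remainder vanishes. The last remainder has second moment at most $4\tau2^{-J}\le\tau^{-6}$.

Thus $\theta$ is a sum of $J+1$ vectors, each of which may stand in place of $A\theta$ in the second inequality of (5). By convexity of $\varphi$, so may their average. Since $\varphi$ was arbitrary,
$$
\frac{\theta}{J+1}+G_{MI}\prec_{\tau^{-3}}G_{(M+L_0\sigma^2)I}. \tag{7}
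$$

*Step 3: general covariance.* Let $B=\lceil8\log_2\tau\rceil$. For $0\le i<B$, let $\Pi_i$ be the spectral projector of $\Sigma$ for $(2^{-i-1},2^{-i}]$. Let $\Pi_B$ project onto the rest.

For $i<B$, the rank of $\Pi_i$ is at most $8\tau^9$. Apply (7) on its range with $\sigma^2=2^{-i}$, and add independent noise on the orthogonal complement. Since $2^{-i}\Pi_i\preceq2\Sigma$,
$$
\frac{\Pi_i\theta}{J+1}+G_{MI}\prec_{\tau^{-3}}G_{MI+2L_0\Sigma}. \tag{8}
$$
For $i=B$, (4) bounds the cumulants of $\Pi_B\theta/(J+1)$ by $L^p\tau^{-7/2}$. Integrate Lemma 8 over $t$, with $A=I$ and $\Gamma=MI$, and use (1). This shows that adding this vector changes $\mathbb E\varphi(G_{MI})$ by at most $L\tau^{-7/2}\le\tau^{-3}$. So (8) also holds for $i=B$.

Average (8) over $i$ by Rule 3, and multiply by $(B+1)(J+1)$. Adding the same isotropic noise to both sides and enlarging the coefficient of $\Sigma$ gives the stated form. ∎

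**Proof of Theorem 1.** Let $\tau=(2nr/\delta)^{C_0}$ for a large absolute constant $C_0$.

*Preparation.* Replace $\theta$ by zero when $|\theta|>\sqrt\tau/2$, center it, and take its conditional expectation on a sufficiently fine finite partition. The new vector is within $5r/\sqrt\tau$ of $\theta$ in $L^1$. It is bounded by $\sqrt\tau$ and has proxy at most $C$.

Its covariance lies between $\Sigma-I/n$ and $\Sigma$. Indeed, the discarded event has probability at most $4r/\tau$, and the one-dimensional marginals have bounded fourth moments. Rescaling by an absolute constant changes only the constants in the conclusion. We may therefore assume the hypotheses of Lemma 7.

Put $\theta^{(0)}=\theta$. Apply Lemma 7 repeatedly to define $\theta^{(j)}=\mathbb E[\theta^{(j-1)}\mid Z_j]$ for $j\le J$. Its hypotheses persist by Jensen's inequality. With $\Sigma_j=\operatorname{Cov}(\theta^{(j-1)}\mid Z_j)$, we have $0\preceq\Sigma_j\preceq I$, $\operatorname{tr}\Sigma_j\le\tau$, and
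$$
\sum_{j=1}^J\mathbb E\Sigma_j=\operatorname{Cov}\theta^{(0)}-\operatorname{Cov}\theta^{(J)},\qquad
\mathbb E|\theta^{(J)}|^2\le\tau^{-19}. \tag{9}
$$
Take $n$ independent copies of this construction. Let $S^{(j)}$ be the sum of the copies of $\theta^{(j)}$, and let $V_j$ be the sum of the copies of $\Sigma_j$.

*One round.* Condition on the $n$ copies of $Z_j$. Then $S^{(j-1)}-S^{(j)}$ is a sum of independent regular vectors. Replacing them one at a time by Lemma 12 gives
$$
S^{(j-1)}\prec_0S^{(j-1)}+G_{LI}\prec_{nL\tau^{-3}}S^{(j)}+G_{LI}+G_{LV_j},
$$
where the last vector is conditionally Gaussian.

Put $\Gamma=n\Sigma+I$. The matrix $U=\Gamma^{-1/2}V_j\Gamma^{-1/2}$ is a sum of independent matrices between $0$ and $I$. It satisfies $\mathbb EU\preceq I$ and $\operatorname{tr}\mathbb EU\le n\tau$. The matrix Chernoff moment bound (Tropp, 2015, Chapters 5 and 7) gives
$$
\mathbb E\operatorname{tr}(e^U-I)\le\operatorname{tr}\big(e^{(e-1)\mathbb EU}-I\big)\le e^2n\tau .
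$$
Hence $V_j\preceq C(\log\tau)\Gamma$ outside an event of probability $\tau^{-5}$. On that event, deleting $G_{LV_j}$ costs at most $\sqrt{Ln\tau}$. After enlarging $L$,
$$
S^{(j-1)}\prec_{nL\tau^{-3}}S^{(j)}+G_{L\Gamma},
$$
where the Gaussian vector is now independent.

Chain these $J$ inequalities and discard $S^{(J)}$ using (9). The total error, including the preparation, is at most $C(nr/\sqrt\tau+nJL\tau^{-3})\le\delta$. ∎

## D Proof of Theorem 2

We first prove a two-sided comparison that is accurate when $K$ is polylogarithmic. Theorem 1 then reduces the general case to that one.

**Lemma 13 (Two-sided replacement).** *There is $L=(\log\tau)^C$ with the following property. Let $\theta$ be regular in dimension at most $\tau$, with covariance $\Sigma$. If $M\ge L$ and $v=L/\sqrt M$, then*
$$
G_{\Sigma+(M-v)I}\prec_{\tau^{-3}}\theta+G_{MI}\prec_{\tau^{-3}}G_{\Sigma+(M+v)I}.
$$

*Proof.* We first bound $\|\kappa_p\|_U$ for $3\le p\le J$ and a nonempty proper set $U$ of legs. Put $X=\theta+G$, whose cumulants of these orders are also $\kappa_p$. Then $\kappa_p$ is a mixed derivative at zero of the logarithm of
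$$
\frac{\mathbb Ee^{\langle u+u',X\rangle}}{\mathbb Ee^{\langle u,X\rangle}\,\mathbb Ee^{\langle u',X\rangle}}
=1+\sum_{i,j\ge1}\frac{\langle u^{\otimes i}\otimes u'^{\otimes j},\mathbb E[Q_i\otimes Q_j]\rangle}{i!\,j!}.
$$
The legs in $U$ correspond to $u$, and the others to $u'$.

By the chain rule, $\kappa_p$ is a sum of at most $p^p$ tensor products of the matrices $\mathbb E[Q_i\otimes Q_j]$, with coefficients at most $p!$ in absolute value. By (2), each such matrix has operator norm at most $2^{i+j}i!\,j!$. Thus $\|\kappa_p\|_U\le L_1^p$ for some $L_1=(\log\tau)^C$. Consequently $|\kappa_p|\le\sqrt\tau\,L_1^p$.

Fix a convex 1-Lipschitz $\varphi$. For either choice of sign, put
$$
Y_t=t\theta+G_{MI+(1-t^2)(\Sigma\pm vI)},\qquad H_t=\mathbb E\nabla^2\varphi(Y_t).
$$
The Gaussian part has covariance at least $(M/2)I$. When we differentiate in $t$, the term $p=2$ of Lemma 8 cancels the contribution of $\Sigma$. Hence
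$$
\Big|\frac{d}{dt}\mathbb E\varphi(Y_t)\pm tv\operatorname{tr}H_t\Big|
\le t\sum_{p=3}^J\big|\langle\kappa_p,\mathbb E\nabla^p\varphi(Y_t)\rangle\big|+\tau^{-10}. \tag{10}
$$

Split off $\sqrt{M/4}\,G'$ from $Y_t$, and put $W=\mathbb E[\nabla^2\varphi(Y_t)\mid G']$. Then $W\succeq0$, and $\operatorname{tr}W\le\sqrt\tau$ by (1). Let $\Phi$ be $\kappa_p$ contracted with $Q_{p-2}(G')$. Integration by parts and Lemma 9 give, after enlarging $L_1$,
$$
\big|\langle\kappa_p,\mathbb E\nabla^p\varphi(Y_t)\rangle\big|
=(M/4)^{1-p/2}\,|\mathbb E\langle W,\Phi\rangle|
\le(M/4)^{1-p/2}L_1^p(\operatorname{tr}H_t+\tau^{-10}).
$$
For $L\ge16L_1^3$, the sum in (10) is therefore at most $v(\operatorname{tr}H_t+\tau^{-10})$. The derivative is at most $\tau^{-3}$ for the plus sign, and at least $-\tau^{-3}$ for the minus sign. Integrate over $[0,1]$. ∎

**Lemma 14 (Smoothed sums).** *Let $\theta\in\mathbb R^D$ have proxy $1$, and put $L=\log^C(2nD/\delta)$. If $0<M\le n$ and $v:=Ln/\sqrt M\le M/2$, then*
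$$
G_{n\Sigma+(M-v)I}\prec_\delta S_n+G_{MI}\prec_\delta G_{n\Sigma+(M+v)I}.
$$

*Proof.* Use the preparation from the proof of Theorem 1, with $r=D$. Below, $L'$ is a fixed power of $\log\tau$, and $L$ is chosen much larger than $JL'$. The hypotheses imply $M\ge4L^2$.

In round $j$, condition on the copies of $Z_j$ and replace the $n$ regular vectors by Lemma 13. This produces the Gaussian covariance $V_j$. As long as the isotropic variance stays above $M/2$, these replacements change it by at most $nL'/\sqrt M$. The change is upward for the upper comparison and downward for the lower one.

The matrix Bernstein inequality (Tropp, 2015, Chapter 6) gives $\|V_j-\mathbb EV_j\|_{\mathrm{op}}\le L'\sqrt n$ outside an event of probability $\tau^{-5}$. We may therefore replace $V_j$ by $\mathbb EV_j$, changing the isotropic variance by a further $L'\sqrt n\le nL'/\sqrt M$. All Gaussian vectors involved have expected length at most $\tau$, so the exceptional event costs at most $2\tau^{-4}$.

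After $J$ rounds, discard $S^{(J)}$. By (9) and the preparation, $\sum_j\mathbb EV_j$ differs from $n\Sigma$ by at most $C$ in operator norm. The total change in isotropic variance is at most $CJnL'/\sqrt M\le v$. In particular, that variance does stay above $M/2$. The additive errors sum to at most $\delta$, as before. ∎

**Proof of Theorem 2.** Let $\eta=(2nD/\delta)^{-C_1}$ for a large absolute constant $C_1$. We apply Theorem 1 and Lemma 14 with error $\eta$, and let $L$ be a fixed power of $\log(2nD/\delta)$ that bounds their logarithmic factors. Note that $1\le K^2\le n$. All comparison errors below are at most $(nDL)^C\eta$, so we omit them.

*Step 1: grouping the summands.* Let $m=\lceil K^2\rceil$ and $B=S_m/\sqrt m$. The vector $\theta/K$ has proxy $1$ and covariance $I/K^2$. Theorem 1 therefore gives $B\prec G_{3LI}$.

We use the following form of Strassen's theorem (Gozlan et al., 2017). For integrable $X$ and $Y$,
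$$
\inf_{\text{couplings}}\mathbb E\big|X-\mathbb E[Y\mid X]\big|
=\sup_{\varphi\text{ convex, 1-Lipschitz}}\big(\mathbb E\varphi(X)-\mathbb E\varphi(Y)\big).
$$
It yields a vector $\tilde B=\mathbb E[G_{3LI}\mid B]$ with $\mathbb E|B-\tilde B|\le2\eta$. By Jensen's inequality, $\tilde B$ has proxy $3L$.

Also $\mathbb E|B-\tilde B|^4\le C(K^4+L^2)D^2$. Interpolation between the first and fourth moments shows that $\|\operatorname{Cov}\tilde B-I\|_{\mathrm{op}}\le1/n$ when $C_1$ is large. Thus $\zeta=\tilde B/\sqrt{3L}$ has proxy $1$ and covariance $\Omega\succeq\sigma^2I$, where $\sigma^2=1/(6L)$.

*Step 2: doubling.* Let $T_l$ be a sum of $l\le n$ independent copies of $\zeta$. Put
$$
b=5L/\sigma^3,\qquad l_0=16b^2,\qquad a_0=3Ll_0/\sigma^2 .
$$
We claim that
$$
G_{(l-b\sqrt l)_+\Omega}\prec T_l+G_{l_0I}\prec G_{(l+b\sqrt l+a_0)\Omega}. \tag{11}
$$
For $l\le l_0$, the lower comparison follows from $\Omega\preceq I$, and the upper one from Theorem 1.

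For $l>l_0$, apply (11) to the first $l_1=\lceil l/2\rceil$ summands. In either direction, the resulting Gaussian vector has covariance at least $MI$, where $M=l\sigma^2/4$. Use this noise to apply Lemma 14 to the other $l-l_1$ summands. Its conditions hold, because $M\le l-l_1$ and $v\le L\sqrt l/\sigma\le M/2$. Finally,
$$
vI\preceq\frac{L\sqrt l}{\sigma^3}\,\Omega\preceq b(\sqrt l-\sqrt{l_1})\,\Omega ,
$$
which proves (11) by induction.

*Step 3: removing the noise.* In the upper comparison of (11), the noise can be dropped by Rule 2. The lower comparison gives $aG_\Omega\prec T_l+a'G_\Omega$, where $a^2=(l-b\sqrt l)_+$ and $a'^2=l_0/\sigma^2$. Suppose $l$ is large enough that $\lambda=a'/a\le1/2$. Multiplying by $1-\lambda$ and using convexity gives, up to the omitted error,
$$
\mathbb E\varphi((a-a')G_\Omega)\le(1-\lambda)\,\mathbb E\varphi(T_l)+\lambda\,\mathbb E\varphi((a-a')G_\Omega).
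$$
After rearranging, $(a-a')G_\Omega\prec T_l$, with at most twice the error.

*Step 4: conclusion.* Take $l=\lfloor n/m\rfloor\ge n/(4K^2)$. The hypothesis $\varepsilon\le1/2$, with a large enough exponent $C$, makes $l$ large enough for Step 3. Undo the scaling of $\zeta$, and replace each copy of $\tilde B$ by the corresponding copy of $B$. For a fixed power $L_2$ of $L$, we obtain
$$
\Big(1-\frac{L_2}{\sqrt l}\Big)G\prec\frac{S_{lm}}{\sqrt{lm}}\prec\Big(1+\frac{L_2}{\sqrt l}\Big)G .
$$
The remaining sum $S_n-S_{lm}$ has fewer than $m$ terms and is independent of $S_{lm}$. By Theorem 1 it satisfies $0\prec S_n-S_{lm}\prec G_{3LK^2I}$. Since $lm/n\ge1-2K^2/n$ and $l^{-1/2}\le2K/\sqrt n$, the theorem follows. ∎
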